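# STABLE LIMITS UP TO FINITELY MANY SUMMANDS FOR EMPIRICAL PROCESSES ON VAPNIK-ČERVONENKIS CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Romo's (1991) stable limit theorem for Vapnik-Červonenkis classes requires tightness of the laws of the large summands. We study what remains true without this condition, for countable classes, $1<p<2$, and an envelope in weak $L_p$. In dimension $d$, replacing at most $d$ summands for each function makes the empirical process approximately finite-dimensional. Under a marginal equicontinuity condition and finite-dimensional convergence to a Radon law, a process corrected in this way converges to that law. The number $d$ is optimal, and no fixed number suffices under a superpolynomial entropy bound or any weaker tail bound on the envelope. For every randomly weighted class of sets, the least number of summands that gives the finite-dimensional approximation for all laws is identified as a combinatorial rank.

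**Key Words.** Empirical processes; Vapnik-Červonenkis classes; stable domains of attraction; extreme summands; Ramsey's theorem.

## 1. Introduction

Alexander (1987) showed that a suitably measurable Vapnik-Červonenkis (VC) class satisfies the central limit theorem if it is pregaussian and its envelope satisfies $t^2P\{F>t\}\to0$. Romo (1991) proved the corresponding theorem for $p$-stable limits. His main hypothesis is of a different kind:

(T) for every $\delta>0$, the set functions $n\mathcal L^*(n^{-1/p}\delta_{X_1})$ restricted to $\{\|x\|_{\mathcal F}>\delta\}$ are eventually tight in $\ell^\infty(\mathcal F)$.

This condition is necessary for a Radon limit, but it is restrictive. It already fails for the empirical distribution function of a uniform sample with independent Pareto weights. Our purpose is to find how much of the theorem survives without (T). We measure the loss by the number of summands that must be changed, and we prove matching upper and lower bounds for this number.

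Let $X_1,X_2,\dots$ be independent with law $P$ on $(S,\mathcal S)$. Throughout, $1<p<2$, and $\mathcal F$ is a countable class of measurable functions with a finite measurable envelope $F\ge\sup_f|f|$. We write $[m]=\{1,\dots,m\}$, $a=a_n=n^{1/p}$ and

$$\nu_n(f)=a^{-1}\sum_{i=1}^n\big(f(X_i)-Pf\big),\qquad f\in\mathcal F .$$

Convergence in law in $\ell^\infty(\mathcal F)$ is in the sense of Hoffmann-Jørgensen, and $\Pr^*$, $E^*$ denote outer probability and expectation.

Let $\mathcal G=\{f/F:f\in\mathcal F\}$, with $0/0=0$. Let $N^{(2)}(\varepsilon)$ be the supremum, over finitely supported probability measures $Q$, of the covering number of $\mathcal G$ at radius $\varepsilon$ in $L_2(Q)$. We will use four conditions.

(E) There is $K>0$ such that $P\{F>t\}\le Kt^{-p}$ for all $t>0$.

(U) $\int_0^1(\log N^{(2)}(\varepsilon))^{1/2}\,d\varepsilon<\infty$.

(M) For every $\beta>0$ there are $t_0$ and a finite partition of $\mathcal F$ such that $t^pP\{|f-f'|>t\}\le\beta$ whenever $t\ge t_0$ and $f,f'$ lie in the same cell.

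(R) The finite-dimensional distributions of $\nu_n$ converge to those of a process $Z$ with a Radon law on $\ell^\infty(\mathcal F)$.

Condition (U) is Pollard's entropy condition, as in Theorem 2.2 of Romo (1991). The *dimension* of $\mathcal F$ is the largest size of a set shattered by the graphs $\{(x,t):0\le t\le f(x)\text{ or }f(x)\le t\le0\}$. It is one less than the VC index, and classes of finite dimension satisfy (U). Conditions (E), (M) and (R) are the natural stable analogues of Alexander's hypotheses. Condition (T) implies the version of (M) in which the supremum over pairs is inside the probability, whereas (M) involves only two functions at a time.

An *$r$-correction* of $\nu_n$ is a process

$$\tilde\nu_n(f)=a^{-1}\Big(\sum_{i=1}^nf_i(X_i)-nPf\Big),\qquad f\in\mathcal F,$$

where $f_1,\dots,f_n\in\mathcal F$ may depend on $f$ and on the sample, and $f_i=f$ for all but at most $r$ indices.

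We say that $\{\nu_n\}$ is *tight up to $r$ summands* if the following holds. For every $\varepsilon>0$ there is $N$ such that, for all large $n$, there are a nonrandom partition $\Pi_n$ of $\mathcal F$ into at most $N$ cells and an $r$-correction with

$$\Pr{}^*\Big\{\max_{\mathcal A\in\Pi_n}\ \sup_{f,f'\in\mathcal A}|\tilde\nu_n(f)-\tilde\nu_n(f')|>\varepsilon\Big\}\le\varepsilon. \tag{1.1}$$

For $r=0$ and partitions independent of $n$, this is the usual equicontinuity criterion for eventual tightness.

Next we define the quantity that governs $r$. Let $\mathcal G$ be a class of functions with values in $[-1,1]$. A *$(k,m,\eta)$-array* consists of points $y_{l,j}$ ($l\in[k]$, $j\in[m]$) and functions $g_{\mathbf j}\in\mathcal G$ ($\mathbf j\in[m]^k$) such that

$$|g_{\mathbf j}(y_{l,j_l})-g_{\mathbf j'}(y_{l,j_l})|\ge\eta\qquad\text{whenever } j_l<j'_l . \tag{1.2}$$

The *rank* $\kappa(\mathcal G)$ is the supremum of those $k$ for which there is $\eta>0$ such that $(k,m,\eta)$-arrays exist for all $m$. It is $0$ if there is no such $k$. Freezing one index of an array gives an array with one row fewer. We put $\kappa(\mathcal F)=\kappa(\{f/F\})$, and the rank of a class of sets is that of its indicators.

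The definition is modelled on the dp-rank of model theory, where extracting such patterns by Ramsey's theorem is a standard device; see Guingona and Hill (2014).

**LEMMA 1.1.** (a) If $\mathcal F$ has dimension $d$, then $\kappa(\mathcal F)\le d$.

(b) If $\liminf_{\varepsilon\to0}\varepsilon^{2(r+1)}N^{(2)}(\varepsilon)=0$ for an integer $r\ge0$, then $\kappa(\mathcal F)\le r$.

(c) A class of sets has finite rank if, and only if, it is a VC class.

**PROOF.** Suppose that $(k,m,\eta)$-arrays exist for all $m$.

(a) Consider the points $(y_{l,j},tF(y_{l,j}))$, where $t$ is a nonzero multiple of $\eta/3$ in $[-1,1]$. There are at most $6km/\eta$ of them, and by (1.2) the graphs of the $m^k$ functions have distinct traces on them. Sauer's lemma gives $m^k=O(m^d)$, so $k\le d$.

(b) Under the empirical measure of the $y_{l,j}$, the $g_{\mathbf j}$ are at mutual $L_2$-distance at least $\eta(km)^{-1/2}$. Hence $N^{(2)}(\varepsilon)\ge m^k$ whenever $2\varepsilon<\eta(km)^{-1/2}$. It follows that $\liminf\varepsilon^{2k}N^{(2)}(\varepsilon)>0$, so $k\le r$.

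(c) One direction follows from Sauer's lemma as in (a). Conversely, if $km$ points $y_{l,j}$ are shattered, sets with traces $\{y_{1,j_1},\dots,y_{k,j_k}\}$ form an array. ∎

For example, the open half-spaces of $\mathbb R^q$ have dimension $q+1$ and rank $q$. They leave $O(m^q)$ traces on $m$ points, and the points $je_l$ with the sets $\{x:\sum_lx_l/j_l<1\}$ form an array. In Section 2 we will meet classes of rank one and arbitrarily large entropy exponent.

We need two combinatorial results. The first is due to Erdős (1964). The second is the product form of Ramsey's theorem (Graham, Rothschild and Spencer (1990), Section 5.1).

**PROPOSITION 1.2.** Let $L,m$ be positive integers.

(a) For every $c>0$ there is $M$ such that each subset of $[M]^L$ with at least $cM^L$ elements contains a box $J_1\times\dots\times J_L$ with all $|J_l|=m$.

(b) For every finite set of colours there is $M$ with the following property. For each colouring of the $L$-tuples of pairs $(i_1<j_1),\dots,(i_L<j_L)$ from $[M]$, there are sets $J_l\subset[M]$ of size $m$ such that all tuples with $i_l,j_l\in J_l$ for every $l$ have the same colour.

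The next two lemmas bound the number of sample points at which functions that are close in measure can differ. In both, $\mathcal G$ is a countable class of measurable functions with values in $[-1,1]$. We enumerate it, so that choices of a "first" function are measurable.

**LEMMA 1.3.** Let $\kappa(\mathcal G)<k<\infty$ and $\eta,\varepsilon>0$. There is $\delta>0$ with the following property. Let $\mu$ be a measure of mass at most one, $g_0$ a measurable function, and $\mathcal A\subset\mathcal G$ a subclass with $\mu\{|g-g_0|>2\eta\}\le\delta$ for all $g\in\mathcal A$. Then

$$\mu^k(E)\le\varepsilon,\qquad\text{where } E=\bigcup_{g\in\mathcal A}\{|g-g_0|>3\eta\}^k .$$

**PROOF.** Choose $m$ such that there is no $(k,m,\eta)$-array. Take $M$ from Proposition 1.2(a) with $L=k$ and $c=\varepsilon/2$, and put $\delta=\varepsilon^2/(2kM)$.

Suppose $\mu^k(E)>\varepsilon$. Then $\mu$ has mass greater than $\varepsilon$. Its normalization $Q$ therefore satisfies $Q^k(E)>\varepsilon$, and $Q\{|g-g_0|>2\eta\}\le\varepsilon/(2kM)$ for $g\in\mathcal A$. For $y\in E$, let $g_y$ be the first function witnessing that $y\in E$.

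Let $Y_{l,j}$, $l\in[k]$, $j\in[M]$, be independent with law $Q$, and write $Y_{\mathbf j}=(Y_{1,j_1},\dots,Y_{k,j_k})$. Call $\mathbf j$ *good* if $Y_{\mathbf j}\in E$ and $|g_{Y_{\mathbf j}}-g_0|\le2\eta$ at all points $Y_{l,i}$ with $i\ne j_l$. These points are independent of $Y_{\mathbf j}$, so $\mathbf j$ is good with probability at least $\varepsilon/2$.

Some realization thus has at least $\varepsilon M^k/2$ good indices, and they contain a box of side $m$. On this box the functions $g_{Y_{\mathbf j}}$ satisfy (1.2), a contradiction. ∎

Lemma 1.3 concerns one subclass. A union bound over the cells of a fine partition is not available in general, because the number of cells grows as $\delta$ decreases. The next lemma gives a bound independent of that number, by letting the centre of each cell depend on the sample.

Call $z\in\mathbb R^L$ an *$(r,\eta)$-centre* of $\mathcal A$ at $(y_1,\dots,y_L)$ if

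$$\#\{l:|g(y_l)-z_l|>\eta\}\le r\qquad\text{for every } g\in\mathcal A .$$

**LEMMA 1.4.** Let $\kappa(\mathcal G)\le r<\infty$, $L\ge1$ and $\eta,\varepsilon>0$. There is $\delta>0$ with the following property. Let $Q$ be a probability measure, and let $\mathcal G$ be partitioned into finitely many cells so that $Q\{|g-g'|>\eta/8\}\le\delta$ whenever $g,g'$ share a cell. Then, outside a set of $Q^L$-measure at most $\varepsilon$, every cell has an $(r,\eta)$-centre.

**PROOF.** Fix a finite set $V$ and a measurable rounding map $\rho:[-1,1]\to V$ with $|\rho(u)-u|\le\eta/8$. Choose constants in the following order:

- $m$, such that there is no $(r+1,m,\eta/2)$-array;
- $M'$, from Proposition 1.2(b), for sets of size $m+1$ and colours $(W,z)$ with $W\subset V^L$ and $z\in V^L$;
- $M$, from Proposition 1.2(a), for boxes of side $M'$ and $c=\varepsilon/2$;
- $\delta=\varepsilon/(2LM|V|^L)$.

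Let $E$ be the set of $y=(y_1,\dots,y_L)$ at which some cell has no $(r,\eta)$-centre in $V^L$. Suppose that $Q^L(E)>\varepsilon$. For $y\in E$, let $\mathcal A(y)$ be the first such cell, let $g_y$ be its first member, and put

$$W(y)=\{(\rho(g(y_1)),\dots,\rho(g(y_L))):g\in\mathcal A(y)\}.$$

For $w\in W(y)$, let $g_{y,w}$ be the first member of $\mathcal A(y)$ that realizes $w$.

Take independent $Y_{l,j}$ with law $Q$, for $l\in[L]$ and $j\in[M]$. Call $\mathbf j\in[M]^L$ *good* if $Y_{\mathbf j}\in E$ and

$$|g_{Y_{\mathbf j},w}(Y_{l,i})-g_{Y_{\mathbf j}}(Y_{l,i})|\le\eta/8\quad\text{for all } w\in W(Y_{\mathbf j}),\ l\in[L],\ i\ne j_l . \tag{1.3}$$

Conditioning on $Y_{\mathbf j}$ shows that $\mathbf j$ is good with probability at least $\varepsilon-LM|V|^L\delta=\varepsilon/2$. Fix a realization with at least $\varepsilon M^L/2$ good indices, and a box of side $M'$ consisting of good indices.

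Inside this box, give the tuple $(i_1<j_1),\dots,(i_L<j_L)$ the colour

$$\Big(W(Y_{\mathbf j}),\ \big(\rho(g_{Y_{\mathbf j}}(Y_{l,i_l}))\big)_{l\le L}\Big).$$

There is a sub-box of side $m+1$ with constant colour $(W,z)$. Relabel each of its sides, in increasing order, as $\{0,\dots,m\}$. Then for all $\mathbf j\in[m]^L$,

$$W(Y_{\mathbf j})=W,\qquad |g_{Y_{\mathbf j}}(Y_{l,i})-z_l|\le\eta/8\quad(0\le i<j_l). \tag{1.4}$$

Take any $\mathbf j\in[m]^L$. Since $z\in V^L$, it is not an $(r,\eta)$-centre of $\mathcal A(Y_{\mathbf j})$ at $Y_{\mathbf j}$. So there are $w\in W$ and a set $I\subset[L]$ of size $r+1$ with $|w_l-z_l|>7\eta/8$ for $l\in I$.

With this $w$, put $h_{\mathbf j}=g_{Y_{\mathbf j},w}$ for every $\mathbf j\in[m]^L$. The value $h_{\mathbf j}(Y_{l,j_l})$ is within $\eta/8$ of $w_l$. If $j_l<j'_l$, then $h_{\mathbf j'}(Y_{l,j_l})$ is within $\eta/4$ of $z_l$, by (1.3) and (1.4). For $l\in I$ these two values differ by more than $\eta/2$. Freezing the indices outside $I$ gives an $(r+1,m,\eta/2)$-array, contrary to the choice of $m$. ∎

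We close this section with earlier work. The theorems of Andersen, Giné and Zinn (1988), Romo (1991) and Arcones (1999) give Radon limits for the uncorrected process, and so cannot cover cases in which (T) fails. Such cases have mainly been treated by changing the topology, as in Skorokhod (1957) for half-lines and Bass and Pyke (1985, 1987) for families of subsets of a cube. The classical fact that short intervals contain at most one large jump is the case of half-lines in Theorem 2.2 below.

Removing a fixed number of extremes from a real sum is also classical; see Mori (1976). Trimmed means over classes of functions are studied by Oliveira and Resende (2023), and a few-big-jumps principle for finite-dimensional large deviations appears in Gantert, Prochno and Tuchel (2026). We know of no earlier bound, valid for all VC classes, on the number of summands responsible for the failure of tightness, nor of an exact evaluation of that number.

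## 2. Main results

We begin with the lower bound. Let $\mathcal C$ be a countable class of measurable subsets of a space $T$. Its *weighted class* consists of the functions $(\xi,y)\mapsto\xi1_C(y)$ on $(0,\infty)\times T$, with envelope $\xi$. It has rank $\kappa(\mathcal C)$. We write $X_i=(\xi_i,Y_i)$, and we call $\xi$ *Pareto* if $P\{\xi>t\}=t^{-p}$ for $t\ge1$.

**THEOREM 2.1.** Let $k$ be an integer with $1\le k\le\kappa(\mathcal C)$. There is a law $P$, with $\xi$ Pareto, such that on the weighted class

(i) the finite-dimensional distributions of $\nu_n$ converge to $p$-stable, possibly degenerate, laws, and

(ii) $\{\nu_n\}$ is not tight up to $k-1$ summands.

**PROOF.** *The law.* For each $m$ take a $(k,m+1,1)$-array $(y_{l,j},C_{\mathbf j})$. For $j\le m$, (1.2) says that $1_{C_{\mathbf i}}(y_{l,j})$ takes one value when $i_l=j$ and the other value when $i_l>j$.

The $km$ points with $j\le m$ are distinct. Indeed, lowering the $l$-th coordinate of $(m+1,\dots,m+1)$ to $j$ changes the membership of $y_{l,j}$, but not that of earlier points of row $l$ or of points of other rows. Let $Q_m$ be the uniform law on these points.

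Choose $m_s\to\infty$ so that $Q_{m_s}(A)$ converges for every $A$ in the countable algebra generated by $\mathcal C$. Put $t_s=(s!)^{1/p}$. Let $\xi$ be Pareto and, given $\xi$, let $Y$ have law $Q_{m_s}$ when $t_s\le\xi<t_{s+1}$.

Then $t^pP\{\xi>t,Y\in A\}$ converges for each $A$ in the algebra. For disjoint $A_1,\dots,A_q$ in the algebra, the vector $(\xi1_{A_j}(Y))_{j\le q}$ is carried by the coordinate half-axes, and its tail on each of them is $(c_j+o(1))t^{-p}$. It is therefore in the domain of normal attraction of a $p$-stable law (Araujo and Giné (1980)). Taking linear images gives (i).

*Some cell shatters a typical transversal.* Let $n=s!$ and $m=m_s$, so that $a=t_s$. A partition of $\mathcal C$ into at most $N$ cells colours $[m]^k$ through $\mathbf j\mapsto C_{\mathbf j}$. Call $\mathbf j$ *interior* if for each $\sigma\in\{0,1\}^k$ there is an integer $h_\sigma\ge1$ such that $\mathbf j+h_\sigma\sigma$ lies in $[m]^k$ and has the colour of $\mathbf j$.

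For $\sigma\ne0$, the grid splits into at most $km^{k-1}$ progressions of step $\sigma$. Each has at most $N$ points that are the last of their colour. Hence the proportion of non-interior indices is at most $2^kkN/m$.

If $\mathbf j$ is interior, the sets $C^\sigma=C_{\mathbf j+h_\sigma\sigma}$ lie in one cell. By (1.2) they have $2^k$ distinct traces on $\{y_{1,j_1},\dots,y_{k,j_k}\}$, so they shatter this set.

*An event of positive probability.* Let $w\ge1$, to be fixed below. Let $\Omega_n$ be the event that exactly $k$ observations have $\xi_i\ge a$, and that they can be labelled $i_1,\dots,i_k$ so that

$$2^lw\le\xi_{i_l}/a\le2^lw+1,\qquad Y_{i_l}=y_{l,j_l}\quad(l\in[k]),\qquad\mathbf j\text{ is interior}.$$

For fixed $N$, and uniformly over the partitions, as $s\to\infty$,

$$\Pr(\Omega_n)\longrightarrow c:=e^{-1}k^{-k}\prod_{l=1}^k\big((2^lw)^{-p}-(2^lw+1)^{-p}\big)>0 .$$

Condition on $\Omega_n$, on $i_1,\dots,i_k$ and on the corresponding observations. The sets $C^\sigma$ are then fixed, and the other observations are independent with law $P(\cdot\mid\xi<a)$. For a fixed set $C$, let

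$$U(C)=a^{-1}\Big(\sum_{i\notin\{i_1,\dots,i_k\}}\xi_i1_C(Y_i)-nP(\xi1_C)\Big).$$

Its conditional variance is at most $2p/(2-p)$, and its conditional mean is at most $(2k+1)p/(p-1)$ in absolute value. By Chebyshev's inequality there is $u=u(p,k)$ such that $\max_\sigma|U(C^\sigma)|\le u$ with conditional probability at least $1/2$. Fix $w=u+2k+1$.

On this event consider any $(k-1)$-correction. Let $v^\sigma\in\{0,1\}^k$ list the indicator values that it uses at $i_1,\dots,i_k$ for the set $C^\sigma$. Changing any other summand moves the normalized sum by at most $1$. Therefore

$$\Big|\tilde\nu_n(\xi1_{C^\sigma})-w\sum_{l=1}^k2^lv_l^\sigma\Big|\le u+2k=w-1 .$$

So if $v^\sigma\ne v^{\sigma'}$, the two corrected sums differ by at least $2$.

The $v^\sigma$ cannot all equal one vector $v$. One of the $C^\sigma$ has the trace complementary to $v$, and it would need $k$ changes. Thus some cell has oscillation at least $2$ with probability at least $c/2-o(1)$. Since $c$ does not depend on $N$, (1.1) fails for every $N$ when $\varepsilon<c/2$. ∎

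The matching upper bound holds for classes of functions and needs no convergence hypothesis.

**THEOREM 2.2.** Let $\mathcal F$ satisfy (E) and (U), and let $r=\kappa(\mathcal F)<\infty$. Then $\{\nu_n\}$ is tight up to $r$ summands. The replacing functions can be taken from the cell of $f$.

**PROOF.** Fix $0<\varepsilon<1$. For $\theta>0$ let $B=\{F>\theta a\}$, and call $X_i$ *large* if $X_i\in B$. Write

$$\nu_n(f)=R_n(f)+a^{-1}\sum_{i:\,X_i\in B}f(X_i)-b_n(f), \tag{2.1}$$

where $R_n(f)=\nu_n(f1_{B^c})$ and $b_n(f)=na^{-1}P(f1_B)$. By (E),

$$nP(B)\le\lambda:=K\theta^{-p},\qquad\|b_n\|_{\mathcal F}\le\frac{p}{p-1}K\theta^{1-p}.$$

The term $R_n$ is handled as in Romo (1991). The maximal inequality under (U) (van der Vaart and Wellner (1996), Theorem 2.14.1) gives

$$E\|R_n\|_{\mathcal F}\le C\big(na^{-2}P(F^21_{B^c})\big)^{1/2}\le C\Big(\frac{2K\theta^{2-p}}{2-p}\Big)^{1/2},$$

where $C$ depends only on the entropy integral.

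We can therefore choose $\theta\le\varepsilon$, and then $L$ and $H$, so that for every $n$ the event

$$G_n=\Big\{\|R_n\|_{\mathcal F}\le\varepsilon/8,\ \ \#\{i\le n:X_i\in B\}\le L,\ \ \max_{i\le n}F(X_i)\le Ha\Big\} \tag{2.2}$$

has probability at least $1-3\varepsilon/8$. Put $\eta=\varepsilon/(8LH)$.

Take $\delta$ from Lemma 1.4 for $L$, $\eta$ and $\varepsilon/2$. Let $Q=P(\cdot\mid B)$, or any probability measure if $P(B)=0$. A finite subset of $\mathcal G$ with mutual $L_2(Q)$-distances greater than $\tau$ keeps this property for some empirical measure, so it has at most $N^{(2)}(\tau/2)$ elements.

By Chebyshev's inequality, $\mathcal G$ thus has a partition satisfying the hypothesis of Lemma 1.4 whose size is bounded independently of $n$. Regard it as a partition of $\mathcal F$, and refine it so that $b_n$ oscillates by at most $\varepsilon/4$ on each cell. Its size remains bounded.

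Given their indices, the large observations are independent with law $Q$. Lemma 1.4 also applies to fewer than $L$ points, by dropping coordinates. So, with probability at least $1-\varepsilon$, the event $G_n$ occurs and every cell has an $(r,\eta)$-centre $(z_i)$ at the large observations.

Fix a cell. We may assume that each $z_i$ is within $\eta$ of $(h_i/F)(X_i)$ for some $h_i$ in the cell. Otherwise every member is exceptional at $i$, and replacing $z_i$ by the value of one member creates no new exception.

For $f$ in the cell, replace $f(X_i)$ by $h_i(X_i)$ at those large observations where $|(f/F)(X_i)-z_i|>\eta$. There are at most $r$ of them. After this correction, the middle term of (2.1) is within $LH\eta=\varepsilon/8$ of $a^{-1}\sum_{X_i\in B}z_iF(X_i)$, which does not depend on $f$. Each of the three terms of (2.1) now oscillates by at most $\varepsilon/4$ on the cell, and (1.1) follows. ∎

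**REMARKS.** (a) If $t^pP\{|h|>t\}\le\beta$ for all $t\ge ua$, then

$$na^{-1}P(|h|1_B)\le u\lambda+\frac p{p-1}\,\beta u^{1-p}. \tag{2.3}$$

Hence, under (M), there is a fixed finite partition on whose cells $b_n$ oscillates by at most $\varepsilon/4$ for all large $n$.

(b) Under (M), the partition in Theorem 2.2 can be chosen independent of $n$. If $nP(B)\le\varepsilon/2$, there is no large observation with probability at least $1-\varepsilon/2$. Otherwise,

$$Q\{|f-f'|>\eta F/8\}\le2\varepsilon^{-1}nP\{|f-f'|>\eta\theta a/8\},$$

and (M) makes this at most $\delta$ within the cells of a fixed partition, for large $n$.

Theorems 2.1 and 2.2 together determine the number of summands for every class of sets.

**COROLLARY 2.3.** Let $\mathcal C$ be a countable class of measurable sets and $r\ge0$ an integer. The empirical process on the weighted class is tight up to $r$ summands for every law with $\sup_tt^pP\{\xi>t\}<\infty$ if, and only if, $\kappa(\mathcal C)\le r$.

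**PROOF.** Necessity is Theorem 2.1 with $k=r+1$. If $\kappa(\mathcal C)\le r$, then $\mathcal C$ is a VC class by Lemma 1.1(c). So (U) holds and Theorem 2.2 applies. ∎

Under the analogues of Alexander's hypotheses, the corrected process converges.

**THEOREM 2.4.** Let $\mathcal F$ satisfy (E), (U), (M) and (R), and let $r=\kappa(\mathcal F)<\infty$. Then there are $r$-corrections $\tilde\nu_n$ that converge in law in $\ell^\infty(\mathcal F)$ to $Z$.

**PROOF.** Fix $0<\varepsilon<1$, and keep $\theta,\lambda,L,H,\eta,B$ and $G_n$ from the proof of Theorem 2.2. Put $k=r+1$ and $\alpha=\min(\varepsilon/16,\eta\theta/3)$.

*A coarse partition.* The process $Z$ lies in a compact subset of $\ell^\infty(\mathcal F)$ with probability at least $1-\alpha$. There is a finite partition on whose cells all elements of that set oscillate by less than $\alpha$. By (2.3) we can refine it so that $b_n$ oscillates by at most $\varepsilon/4$ on each cell for large $n$. Let $N$ be the number of cells, and let $\pi f$ be a fixed representative of the cell of $f$. Then

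$$\Pr\{\|Z-Z\circ\pi\|_{\mathcal F}\ge\alpha\}\le\alpha. \tag{2.4}$$

For a finite set $\mathcal H\subset\mathcal F$, put $D_n=\{\max_{h\in\mathcal H}|h-\pi h|>3\alpha a\}$. We claim that, whatever $\mathcal H$ is,

$$\limsup_n\Pr\{X_i\in D_n\text{ for some } i\le n\}\le4\alpha. \tag{2.5}$$

Let $\zeta_i=((h-\pi h)(X_i))_{h\in\mathcal H}$, with the maximum norm, and let $(\zeta_i')$ be an independent copy. Consider the first index with $\|\zeta_i\|>3\alpha a$, and then apply Lévy's inequality (Ledoux and Talagrand (1991), Proposition 2.3). This gives

$$\begin{aligned}\Pr\{\max_i\|\zeta_i\|>3\alpha a\}\,\Pr\{\|\zeta_1'\|\le\alpha a\}&\le\Pr\{\max_i\|\zeta_i-\zeta_i'\|>2\alpha a\}\\&\le2\Pr\Big\{\Big\|\sum_i(\zeta_i-\zeta'_i)\Big\|>2\alpha a\Big\}\\&\le4\Pr\{\max_{h\in\mathcal H}|\nu_n(h)-\nu_n(\pi h)|\ge\alpha\}.\end{aligned}$$

Since $\Pr\{\|\zeta_1'\|\le\alpha a\}\to1$, the claim follows from (R) and (2.4).

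*A fine partition.* Take $\delta$ from Lemma 1.3, with $\varepsilon/(4N\lambda^k)$ in place of $\varepsilon$. By (M), the coarse partition has a finite refinement, with representatives $\pi'f$, such that for large $n$

$$\sup_fnP\{|f-\pi'f|>\eta\theta a\}\le\lambda\delta .$$

Let $\mathcal H=\pi'\mathcal F$ and $\mu=\lambda^{-1}nP(\cdot\cap(B\setminus D_n))$. This measure has mass at most one. Since $\pi\pi'f=\pi f$, on $B\setminus D_n$ we have $|\pi'f-\pi f|\le\eta\theta a<\eta F$. Hence

$$\mu\{|f-\pi f|>2\eta F\}\le\delta\qquad\text{for all } f\in\mathcal F .$$

Apply Lemma 1.3 to each coarse cell, with $g_0=\pi f/F$. Sum over the $N$ cells and over the at most $n^k$ tuples of distinct indices. With probability at least $1-\varepsilon/4$, no $f$ satisfies $|f-\pi f|>3\eta F$ at $k$ observations in $B\setminus D_n$.

Combine this with (2.2) and (2.5). For large $n$, with probability at least $1-\varepsilon$, the event $G_n$ occurs and all the sets

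$$I(f)=\{i:X_i\in B,\ |f-\pi f|(X_i)>3\eta F(X_i)\}$$

have at most $r$ elements. On this event, replace $f(X_i)$ by $(\pi f)(X_i)$ for $i\in I(f)$. Off it, make no change. By (2.1), on this event

$$\|\tilde\nu_n-\nu_n\circ\pi\|_{\mathcal F}\le\varepsilon/4+3LH\eta+\varepsilon/4<\varepsilon. \tag{2.6}$$

*Conclusion.* Carry this out for $\varepsilon=1/q$, $q\ge2$, obtaining maps $\pi_q$. Choose $n_q\uparrow\infty$ so that for $n\ge n_q$ the bound (2.6) holds with probability at least $1-1/q$, and the finite-dimensional laws of $\nu_n\circ\pi_q$ and $Z\circ\pi_q$ are within $1/q$ in the bounded Lipschitz metric.

Use the $q$-th correction for $n_q\le n<n_{q+1}$. By (2.4) and (2.6), $E^*\Phi(\tilde\nu_n)\to E\Phi(Z)$ for every bounded Lipschitz function $\Phi$ on $\ell^\infty(\mathcal F)$. This is equivalent to convergence in law. ∎

By Lemma 1.1(a), we obtain the following.

**COROLLARY 2.5.** Let $\mathcal F$ be a countable VC class of dimension $d$ satisfying (E). Then $\{\nu_n\}$ is tight up to $d$ summands. If (M) and (R) also hold, some sequence of $d$-corrections converges in law to $Z$.

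We now show that the number of summands, the polynomial entropy and the envelope condition are all sharp in the convergence statement. In particular, the literal stable analogue of Alexander's theorem, with no correction, is false already in dimension one.

**THEOREM 2.6.** In each of the following cases there are a law $P$ and a countable class $\mathcal F$ that satisfy (U), (M) and (R) with $Z$ nondegenerate, and that have the stated properties.

(a) Given $d\ge1$: (E) holds, $\mathcal F$ has dimension $d$, $N^{(2)}(\varepsilon)=O(\varepsilon^{-2d})$, and no sequence of $(d-1)$-corrections converges in law to $Z$.

(b) Given $\psi$ with $\varepsilon^w\psi(\varepsilon)\to\infty$ as $\varepsilon\to0$ for every $w$: (E) holds, $N^{(2)}(\varepsilon)\le\psi(\varepsilon)$ for small $\varepsilon$, and for no $r$ does a sequence of $r$-corrections converge in law to $Z$.

(c) Given a nondecreasing $\phi$ with $\phi(t)\to\infty$: $\mathcal F$ has dimension one, $t^pP\{F>t\}=O(\phi(t))$ as $t\to\infty$, and for no $r$ does a sequence of $r$-corrections converge in law to $Z$.

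**PROOF.** In all three cases $X=(\xi,Y)$ with $\xi$ Pareto, the class contains $\xi$, each $f-\xi$ is nonnegative and bounded almost surely, and

$$\sup_ft^pP\{f-\xi>t\}\to0\qquad\text{as } t\to\infty. \tag{2.7}$$

Then (M) holds with a single cell. Also (R) holds with $Z(f)=\zeta$ for all $f$, where $\zeta$ is the stable limit of $\nu_n(\xi)$.

To exclude convergence, it is enough to show that along a subsequence every $r$-correction satisfies

$$\sup_f\tilde\nu_n(f)\ge\nu_n(\xi)+W_n, \tag{2.8}$$

where $W_n$ converges in law to a strictly positive variable. Indeed, along a further subsequence $(\nu_n(\xi),W_n)$ converges jointly, and then $\liminf E^*\arctan\sup_f\tilde\nu_n(f)>E\arctan\zeta$.

(a) and (b). Let $T$ be a disjoint union of sets $T_s$ of size $s$, $s\ge1$. Given $\xi$, let $Y$ be uniform on $T_s$ when $2^{s-1}\le\xi<2^s$. For a sequence $1=c_0=c_1\ge c_2\ge\dots$ tending to $0$, put

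$$f_A=\xi\big(1+c_{|A|}1_A(Y)\big),\quad A\subset T\text{ finite},\qquad F=2\xi .$$

Condition (E) is clear. For $|A|=j$ and $t>1$,

$$t^pP\{f_A-\xi>t\}\le c_j^p\min(1,j/\log_2t),$$

which gives (2.7).

To bound the entropy, fix $Q$ and group the sets of size $j$ by their intersection with the set of points of $T$ of mass greater than $\varepsilon^2/j$. Each group has diameter at most $\varepsilon$ in $\mathcal G$. If $c_{|A|}\le\varepsilon$, then $f_A/F$ is within $\varepsilon$ of $f_\emptyset/F$. Thus

$$N^{(2)}(\varepsilon)\le1+\sum_{j\ge1:\,c_j>\varepsilon}(1+j\varepsilon^{-2})^j. \tag{2.9}$$

For (a), take $c_j=1$ for $j\le d$ and $c_j=0$ for $j>d$. A point $((\xi,y),t)$ belongs to all graphs or to none unless $\xi<t\le2\xi$. In that case it belongs to the graph of $f_A$, $|A|\le d$, exactly when $y\in A$. So the dimension is $d$.

For (b), choose $c_j>0$, $j\ge2$, decreasing to zero so fast that

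$$1+\sum_{i=1}^j(1+i\varepsilon^{-2})^i\le\min(\psi(\varepsilon),e^{1/\varepsilon})\qquad\text{for }\varepsilon<c_j .$$

Then (2.9) gives both the required entropy bound and (U).

Now let $k=r+1$ satisfy $c_k>0$. Let $A$ be the set of $Y$-values of the $k$ observations with the largest weights, and let $\xi_{(k)}$ be the $k$-th largest weight. An $r$-correction at $f_A$ leaves one of these $k$ summands unchanged, and every member of $\mathcal F$ is at least $\xi$. So (2.8) holds with

$$W_n=c_k\xi_{(k)}/a-na^{-1}P(\xi1_A).$$

The ratio $\xi_{(k)}/a$ converges in law to a strictly positive variable. For $y\in T_s$ we have $P(\xi1_{\{y\}})\le2^p2^{s(1-p)}/s$. Hence

$$na^{-1}P(\xi1_A)\le k2^p(\xi_{(k)}/a)^{1-p}/\log_2\xi_{(k)}\longrightarrow0\quad\text{in probability}.$$

This proves (a) and (b).

(c) Let the $T_s$ be disjoint sets of size $s^s$. Choose integers $n_s$ increasing so fast that, with $u_s=n_s^{1/p}$ and $q_s=s^{s-1}/n_s$,

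$$q_1\le\tfrac12,\qquad q_{s+1}\le q_s/2,\qquad2s^{s-1}\le\min\big(n_s^{1/2},\phi(u_s^{1/2})\big).$$

Let $Y$ be independent of $\xi$, with mass $1/(sn_s)$ at each point of $T_s$ and the remaining mass at one extra point. Let $\mathcal F$ consist of $\xi$ and the functions $\xi+u_s1\{Y=y\}$, for $y\in T_s$ and $s\ge1$. The added indicators have disjoint supports, so the dimension is one.

For such a function, $t^pP\{f-\xi>t\}$ is at most $1/s$ and vanishes for $t\ge u_s$. This gives (2.7).

The envelope is $\xi+F_0$, where $F_0=\sum_su_s1\{Y\in T_s\}$. For $u_{s-1}\le t<u_s$,

$$t^pP\{F_0>t\}\le2s^{s-1}t^p/n_s .$$

This is at most $1$ if $t\le u_s^{1/2}$, and at most $\phi(t)$ otherwise. So $t^pP\{F>t\}=O(\phi(t))$.

Fix $r$ and take $n=n_s$ with $s$ large. A given point of $T_s$ occurs more than $r$ times with probability at least $\gamma_rs^{-r-1}$, for some $\gamma_r>0$. Multinomial counts $N_y$ satisfy $\Pr\{N_y\le r\text{ for all }y\}\le\prod_y\Pr\{N_y\le r\}$ (Mallows (1968)). So the probability that no point of $T_s$ occurs more than $r$ times is at most $\exp(-\gamma_rs^{s-r-1})$, which tends to $0$.

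If some point does, (2.8) holds with $W_n=1-1/s$. Otherwise it holds with $W_n=0$. Thus $W_n\to1$ in probability along $n_s$, and (c) follows. ∎

For the weak law of large numbers, the correction can be replaced by ordinary trimming. Without trimming, Romo's weak law requires $t^pP\{F>t\}\to0$ for the smallest envelope. Let $S_n^{(r)}(f)$ be $\sum_{i\le n}f(X_i)$ with the $r$ terms of largest modulus removed.

**THEOREM 2.7.** Let $\mathcal F$ satisfy (E) and (U), let $r=\kappa(\mathcal F)<\infty$, and suppose that $\sup_ft^pP\{|f|>t\}\to0$. Then

$$n^{-1/p}\sup_{f\in\mathcal F}|S_n^{(r)}(f)-nPf|\longrightarrow0\quad\text{in probability}.$$

**PROOF.** Keep the notation of the proof of Theorem 2.2. By (2.3), $\|b_n\|_{\mathcal F}\to0$. For $\mu=\lambda^{-1}nP(\cdot\cap B)$ we have $\sup_f\mu\{|f|>2\eta F\}\to0$. By Lemma 1.3 with $g_0=0$, with probability tending to one each $f$ satisfies $|f|>3\eta F$ at no more than $r$ large observations.

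On $G_n$, deleting those summands leaves a centred and normalized sum of modulus at most $\varepsilon/2+o(1)$. Every remaining summand has modulus at most $\max(\theta,3\eta H)a\le\varepsilon a$. So deleting the $r$ largest summands instead changes the result by at most $2r\varepsilon$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

**REMARKS.** (a) In dimension $d$, trimming $d-1$ terms is not enough in Theorem 2.7. Take the class $\{\xi1_A(Y):|A|\le d\}$ with the law used in Theorem 2.6(a). The same computation shows that the normalized trimmed supremum is at least $\xi_{(d)}/a-o_P(1)$.

(b) By Lemma 1.1(b), under (E), (U), (M) and (R) the condition $N^{(2)}(\varepsilon)=o(\varepsilon^{-2(r+1)})$ gives convergent $r$-corrections. Theorem 2.6(a) with $d=r+1$ shows that $o$ cannot be replaced by $O$.

(c) The rank can be much smaller than the entropy suggests. Let $\mathcal C$ be the family of $q$-cliques of a countable graph containing no $K_{t,t}$. In a $(2,m+1,1)$-array, at least $m-q$ of the first $m$ points of each row lie outside $C_{(m+1,m+1)}$. Each such point $y_{l,j}$ belongs to every set whose $l$-th index is $j$, so these points span a complete bipartite graph. Hence $\kappa(\mathcal C)\le1$, and one summand suffices.

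On the other hand, for $t$ large in terms of $q$, there are $K_{t,t}$-free graphs with $v$ vertices and at least $v^{q-1}$ such cliques, for all large $v$ (Alon and Shikhelman (2016)). For their disjoint union, $N^{(2)}(\varepsilon)$ is at least of order $\varepsilon^{-2(q-1)}$.

(d) The exact evaluation for each individual class, Corollary 2.3, is proved only for classes of sets. For general classes of functions we have shown that the rank is an upper bound, and that this bound is attained in every dimension. The case $p=1$ is not treated here.
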